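# Recovery Guarantees for Graph Learning using Spectral Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem of learning an unweighted graph from white noise that has passed through an unknown graph filter. Such data reveal the eigenvectors of the adjacency matrix but not its eigenvalues. We prove that this is enough for almost every graph: with high probability, a uniformly random graph shares an eigenbasis with no other nonempty graph. The graph can be computed from the population covariance in polynomial time, and it is identified by polynomially many signals. For a range of sparse random graphs, we also give a linear programming algorithm whose running time and sample complexity are both polynomial.

## 1 Introduction

Learning a graph from signals on its vertices is a basic task in machine learning (Mateos et al., 2019). Most methods assume a particular link between the graph and the signals. The graphical lasso, for example, takes the graph to be the support of the inverse covariance, which is generally false for signals produced by diffusion. The *spectral templates* framework (Segarra et al., 2017; Pasdeloup et al., 2018) avoids this choice. It asks only that the signals be white noise multiplied by some function of the adjacency matrix.

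This paper proves recovery guarantees in that framework. Let $G$ be a simple graph on $[n]$ with adjacency matrix $A$. We observe
$$x_s=h(A)z_s,\qquad z_1,\dots,z_m\overset{iid}{\sim}\mathcal N(0,I_n),\tag{1}$$
where $G$, the real function $h$ and the inputs $z_s$ are all unknown. The covariance $\Sigma=h(A)^2$ has the eigenvectors of $A$, but its eigenvalues are arbitrary.

The basic question of the framework is whether a typical graph can be found from its eigenvectors alone. Experiments have long suggested that it can. To our knowledge this had not been proved for random unweighted graphs, even with exact data and unlimited computation.

Our key contribution is a positive answer for almost every graph, together with a polynomial-time algorithm. We start from an idea of Chung, Saberi and Austern (2024). They pass Gaussian features through a linear graph neural network (GNN), so that inner products of embeddings estimate the higher moments of a graphon. A Vandermonde argument shows that the graphon is a linear combination of these moments. They then learn the coefficients by regression on the observed edges.

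Our algorithm has two steps. The first applies the same Vandermonde argument to $\Sigma$, and writes $A$ as a linear combination of $I,\Sigma,\dots,\Sigma^{n-1}$. The second must find the coefficients with no edges to regress on. The only known entries of $A$ are its $n$ diagonal zeros. We show that these leave $O(\log n)$ degrees of freedom (Proposition 4.2), and that the remaining space contains exactly one nonempty graph (Proposition 4.3). The main result, Theorem 4.4, combines these facts. The second result, Theorem 5.1, gives efficient recovery of sparse random graphs from finitely many signals.

Two aspects of the results deserve mention. First, the filter need not be smooth, monotone or of low degree, and it may depend on the graph. It only has to keep distinct eigenvalues distinct. Second, the proof of the main theorem uses no estimates on real eigenvectors. It reduces the problem modulo 2, where a uniformly random graph is invariant under a large orthogonal group.

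### 1.1 Organization of the Paper

Section 2 reviews earlier work, and Section 3 sets out the assumptions. Section 4 contains the results for almost every graph, and Section 5 those for sparse graphs. Section 6 discusses identifiability and what remains open. The proofs are in the appendices.

## 2 Related Works

Segarra et al. (2017) search for a sparse zero-diagonal matrix with given eigenvectors $U=(u_1,\dots,u_n)$. They note that the solution is unique up to scale when the entrywise square $U\circ U$ has rank $n-1$, and find numerically that this is common for Erdős–Rényi graphs. They also prove that an $\ell_1$ relaxation succeeds under a dual certificate condition. Navarro et al. (2022) give finite-sample bounds under conditions of a similar kind. Liu, Zhu and So (2023) propose a program that is always feasible, and bound the distance between its sample and population solutions. These works do not establish that the population solution is the true graph in a random graph model.

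The closest identifiability result is by De Castro, Espinasse and Rochet (2017). They show that a *weighted* graph is determined up to scale by its eigenspaces for almost every choice of real weights, under a condition on the support that random graphs satisfy. Unit weights form a null set, so this does not cover unweighted graphs. Van Mieghem and Jokić (2024) call distinct graphs with a common eigenbasis *co-eigenvector graphs*, and enumerate small examples. Proposition 4.3 shows that they are a vanishing fraction of all graphs. The rank of $U\circ U$ also appears in the study of quantum walks (Coutinho et al., 2018). O'Rourke and Touri (2016) proved that the walk counts $A^k\mathbf 1$ span $\mathbb R^n$ for almost every graph. Proposition 4.2 is an approximate analogue for closed walks.

Several of our tools have precedents. Vandermonde combinations of walk counts were used by Borgs et al. (2017) before Chung et al. (2024). Walk counts modulo 2 are central in the work of Wang (2017) on generalized spectra. Finding a sparse vector in a subspace by fixing one coordinate and solving a linear program is due to Spielman, Wang and Wright (2012). Our use of non-backtracking walks to study commuting matrices is inspired by quantum ergodicity on graphs (Anantharaman and Le Masson, 2015).

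## 3 Notation and Preliminaries

We identify a graph with its adjacency matrix, and call it nonempty if it has an edge. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $[A,B]=AB-BA$. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top$. The sample covariance is $\hat\Sigma=\frac1m\sum_sx_sx_s^\top$. The letters $C,c$ denote positive absolute constants, and $n$ is assumed large.

### 3.1 Assumptions

We use the following assumptions, in which $\lambda\ne\lambda'$ range over the eigenvalues of $A$ and $\kappa\in(0,1]$:
$$h(\lambda)^2\neq h(\lambda')^2,\tag{$H_1$}$$
$$|h(\lambda)^2-h(\lambda')^2|\ \ge\ \kappa\,\|\Sigma\|\,|\lambda-\lambda'|\ >\ 0.\tag{$H_2$}$$
Assumption $(H_1)$ says exactly that $\Sigma$ and $A$ have the same eigenspaces, which is the premise of the framework. For each $L\ge1$, almost every polynomial of degree $L$ satisfies it for all graphs.

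Assumption $(H_2)$ is the quantitative version. It does not require the eigenvalues of $A$ to be simple or well separated. For instance, the diffusion filter $(1+x/n)^L$ satisfies it on every graph with $\kappa=c_L/n$.

For sparse Erdős–Rényi graphs $G(n,p)$ we write $\Delta=np$ and assume, for a large absolute constant $C_0$,
$$(\log n)^{C_0\log\log n}\le\Delta\le n^{1/100}.\tag{$H_3$}$$

### 3.2 Linear Graph Neural Networks

A linear GNN with scalar weights and Gaussian initial features is an instance of (1). Each embedding coordinate is one signal, and $m$ is the embedding dimension. The $L$th layer in Chung et al. (2024) has $h(x)\propto x(1+x/(n-1))^L$. Our problem is therefore also that of reconstructing a graph from its embeddings when the weights are unknown.

### 3.3 Graph Recovery

The goal is exact recovery of $A$. In the **population** setting the input is $\Sigma$, or an unordered orthonormal eigenbasis of $A$. In the **finite-sample** setting it is $x_1,\dots,x_m$.

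## 4 Main Results

In this section $G\sim G(n,1/2)$ is uniform over all graphs on $[n]$.

### 4.1 The Graph as a Combination of the Moments of the Covariance

The first proposition is the matrix form of the Vandermonde identity of Chung et al. (2024).

**Proposition 4.1.** Under $(H_1)$, $\ \operatorname{span}\{I,\Sigma,\dots,\Sigma^{n-1}\}=\operatorname{span}\{I,A,\dots,A^{n-1}\}$.

The diagonal of $A^k$ counts the closed walks of length $k$ at each vertex. The strength of the constraint $\operatorname{diag}A=0$ therefore depends on the rank of these counts.

**Proposition 4.2.** With probability $1-O(n^{-4})$, the vectors $\operatorname{diag}(A^k)$, $0\le k<n$, span a subspace of $\mathbb R^n$ of dimension at least $n-12\log_2n-14$.

This suggests the following algorithm.

> **Algorithm 1: Recovery from the population covariance**
>
> **Input:** $\Sigma$, or an orthonormal eigenbasis $(u_k)$ of $A$.
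>
> 1. Let $\mathcal V$ be the span of $I,\Sigma,\dots,\Sigma^{n-1}$, or of the matrices $u_ku_k^\top$.
> 2. Compute $\mathcal K=\{S\in\mathcal V:\operatorname{diag}S=0\}$ and $d=\dim\mathcal K$. By Gaussian elimination, find $d$ positions whose entries determine an element of $\mathcal K$.
> 3. For each of the $2^d$ ways to put zeros and ones in these positions, compute the corresponding element.
>
> **Return:** the first nonzero matrix found whose entries all lie in $\{0,1\}$.

### 4.2 Uniqueness and Exact Recovery

Every element of $\mathcal V$ commutes with $A$. The next proposition therefore rules out a wrong answer.

**Proposition 4.3.** With probability at least $1-n^{-c\log n}$, the only graphs $B$ on $[n]$ with $AB=BA$ are $B=0$ and $B=A$.

**Theorem 4.4 (Main Theorem).** With probability $1-O(n^{-4})$, the graph $G\sim G(n,1/2)$ has the following properties.

1. No other nonempty graph has an orthonormal eigenbasis in common with $G$.
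2. Given any orthonormal eigenbasis of $A$, or given $\Sigma$ for any filter satisfying $(H_1)$, Algorithm 1 returns $G$ using $n^{O(1)}$ arithmetic operations. If $\Sigma$ is rational, it runs in time polynomial in the input length.
3. For any filter satisfying $(H_2)$ and any $m\ge Cn^3/\kappa^2$, with probability at least $1-2e^{-n}$ over the signals, $G$ is the unique minimizer of $\|[B,\hat\Sigma]\|_F$ over nonempty graphs $B$.

We remark on why Proposition 4.3 needs more than a union bound. For a fixed $B$, the event $AB=BA$ has probability at least $2^{-\binom n2}$, and there are $2^{\binom n2}$ choices of $B$. We instead list the much smaller set of graphs that commute with $A$ modulo 2. We then rotate both graphs by a random orthogonal matrix over $\mathbb F_2$. This preserves the law of $A$ and commutation modulo 2, but almost always destroys commutation over the integers.

## 5 Performance of Linear Programming on Sparse Graphs

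The estimator in part 3 of Theorem 4.4 is not efficient. For sparse graphs, linear programming gives efficiency and tolerance to sampling error together.

> **Algorithm 2: Recovery of a sparse graph from signals**
>
> **Input:** $x_1,\dots,x_m$.
>
> 1. Compute an orthonormal eigenbasis $(\hat u_k)$ of $\hat\Sigma$.
> 2. For each $b\in\{2,\dots,n\}$, minimize $\max_i\sum_j|S_{ij}|$ over $S\in\operatorname{span}\{\hat u_k\hat u_k^\top\}$, subject to $S_{1b}=1$ and $\max_i|S_{ii}|\le2/n$.
> 3. Keep a solution $S$ of smallest value.
>
> **Return:** the graph with edges $\{ij:S_{ij}>1/2\}$.

**Theorem 5.1.** Assume $(H_3)$. With probability $1-o(1)$, the graph $G\sim G(n,p)$ has the following property. For any filter satisfying $(H_2)$ and any $m\ge Cn^4/\kappa^2$, Algorithm 2 returns $G$ with probability at least $1-2e^{-n}$.

The algorithm uses no knowledge of $h$, $\kappa$ or $p$. Its analysis rests on the following rigidity statement.

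**Proposition 5.2.** Assume $(H_3)$. With probability $1-o(1)$ the following holds. If $X$ is symmetric, has zero diagonal, has absolute row sums at most 1, and satisfies $\|[A,X]\|_F\le1$, then
$$\|X-\alpha A\|_F^2\le Cn/\Delta^3\qquad\text{for some }|\alpha|\le C/\Delta.$$

## 6 Identifiability and Limits of the Guarantees

The results cannot hold for every graph.

**Example 6.1.** Let $A$ be a 5-cycle and $B$ its complement. Then $B=A^2-2I$ and $A=B^2-2I$. Every filter of one graph is thus a filter of the other, and no data can separate them.

The factor $\kappa^{-2}$ is also necessary. The covariance $\Sigma=I+tA$ with $0<t\le1/n$ satisfies $(H_2)$ with $\kappa=t/2$. Changing one edge gives Kullback–Leibler divergence $O(t^2)$ per signal, so $\Omega(\kappa^{-2})$ signals are needed.

Three questions remain open. We prove $\dim\mathcal K=O(\log n)$, whereas experiments suggest $\dim\mathcal K=1$. For dense graphs we obtain polynomial time and polynomial sample complexity with different estimators. Finally, we cover $p=1/2$ and the range $(H_3)$, but not other densities. We have not optimized the exponents of $n$.

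## Appendix A: Linear Algebra Modulo 2

In Appendices A–C, arithmetic and ranks are over $\mathbb F_2$ unless stated otherwise.

### A.1 Graphs as Alternating Forms

Symmetric zero-diagonal matrices are exactly the matrices of alternating bilinear forms. Thus $A\sim G(n,1/2)$ is a uniform alternating form. In any basis, its entries above the diagonal are independent fair bits. This gives the following fact.

**(A1)** If $v_1,\dots,v_j$ are linearly independent, then given $Av_1,\dots,Av_{j-1}$, the vector $Av_j$ is uniform on an affine space of dimension $n-j$.

A quadratic form is a function $q(x)=\sum_{a\le b}q_{ab}x_ax_b$. This includes the linear functions. Its polar form $q(x+y)+q(x)+q(y)$ is alternating, and so has even rank. If that rank is $r$ on a space $W$ of dimension $s$, then squaring the sum gives
$$\Big|\sum_{x\in W}(-1)^{q(x)}\Big|\le2^{s-r/2}.\tag{2}$$

### A.2 Random Orthogonal Matrices

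Let $\mathsf O_n=\{O:O^\top O=I\}$. Since $x\cdot x=\mathbf 1\cdot x$, we have $O^\top\mathbf 1=O\mathbf 1=\mathbf 1$. The map $A\mapsto O^\top AO$ permutes the graphs on $[n]$, so it preserves $G(n,1/2)$. Below, $O$ is uniform in $\mathsf O_n$ and has columns $o_1,\dots,o_n$.

**Lemma A.1.** Condition on $o_1,\dots,o_{n-s}$, where $s\ge2$, and let $W_s$ be their orthogonal complement. Then the next column is uniform on a subset of $\{x\in W_s:\mathbf 1\cdot x=1\}$ of size at least $2^{s-1}-1$.

*Proof.* The remaining columns form a uniform orthonormal basis of $W_s$, so we may assume $s=n$. The first column is uniform on the orbit of $e_1$. Let $x\ne\mathbf 1$ have odd weight, and choose $j$ with $x_j=0$. Then $w=x+e_j$ has even weight, so $I+ww^\top$ is orthogonal. It maps $e_j$ to $x$. Hence the orbit contains every odd-weight vector other than $\mathbf 1$. ∎

**Lemma A.2.** Let $Y$ be a $d\times n$ matrix whose rows, together with $\mathbf 1^\top$, are linearly independent. Then $\mathbb P(YO=Y')\le2^{d(d+1)+2}\,2^{-dn}$ for every $Y'$.

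*Proof.* Suppose the probability is positive. Then $Y'$ with the row $\mathbf 1^\top$ appended has rank $d+1$. Permuting the columns of $Y'$ does not change the probability, so we may assume that the last $d+1$ columns of this matrix are independent.

Reveal the columns of $O$ in order. If $s\ge d+2$ and the event is still possible, then $x\mapsto(Yx,\mathbf 1\cdot x)$ maps $W_s$ onto $\mathbb F_2^{d+1}$. The next column therefore has the required image with probability at most
$$2^{s-d-1}/(2^{s-1}-1)=2^{-d}(1-2^{1-s})^{-1}.$$
Multiply these $n-d-1$ bounds, and use $\prod_{j\ge1}(1-2^{-j})>1/4$. ∎

Let $R$ be the smallest even integer with $R\ge2\log_2n$.

**Lemma A.3.** Suppose the polar forms of $q_1$, $q_2$ and $q_1+q_2$ all have rank at least $R+4$. Then
$$\mathbb P\big(q_1(o_i)=q_2(o_i)=0\text{ for all }i\big)\le C\,4^{R-n}.$$

*Proof.* Step $s$, for $s=n,n-1,\dots$, reveals the column $o\in W_s$. We track the ranks of the three polar forms on $W_s$. At each step, each rank stays the same or drops by 2.

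Suppose all three ranks are at least $R$. Expanding the indicator in characters and using (2), at most $2^{s-3}(1+6/n)$ vectors $x\in W_s$ satisfy $\mathbf 1\cdot x=1$ and $q_1(x)=q_2(x)=0$. By Lemma A.1, both forms vanish at $o$ with conditional probability at most $\frac14(1+C/n)$.

A form of rank $r$ on $W_s$ keeps its rank on any hyperplane that does not contain its radical. A drop thus requires $o$ to be orthogonal to the radical, which has dimension $s-r$. The dot product is nondegenerate on $W_s$, so a drop has conditional probability at most $2^{r-s+2}$.

Let $s_3\ge R$ be the first step at which some rank falls below $R$. The same form dropped from $R+4$ and from $R+2$ at steps $s_1>s_2>s_3$. Fix the form and these three steps. Use the second bound at these steps, and the first bound at all other steps before $s_3$. The probability in the lemma is then at most
$$C\sum_{s_1>s_2>s_3\ge R}4^{s_3-n}\prod_{j=1}^32^{R-s_j}\le C\sum_{s_3\ge R}4^{s_3-n}\,8^{R-s_3}\le C\,4^{R-n}.\qquad∎$$

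## Appendix B: Proof of Proposition 4.2

Put $D'=\lfloor n/2\rfloor-R$ and $D=D'-2R$. Call $A$ *good* if $\mathbf 1,A\mathbf 1,\dots,A^{D'-1}\mathbf 1$ are independent. This property is invariant under $\mathsf O_n$.

**Step 1: most graphs are good.** Suppose the first $j$ of these vectors are independent. By (A1), the next lies in their span with probability at most $2^{2j-n}$. Summing over $j<D'$, we see that $A$ is good with probability at least $1-4^{-R}$.

**Step 2: polynomials of good graphs have large rank.** Let $A$ be good, and let $g\ne0$ be a polynomial of degree less than $D$. We claim that the rank $\rho$ of $Ag(A)^2$ is at least $2R$.

The image of $Ag(A)^2$ is $A$-invariant. By Cayley–Hamilton, there is a monic $\psi$ of degree $\rho$ with $\psi(A)Ag(A)^2=0$. The symmetric matrix $M=A\psi(A)g(A)$ then satisfies $M^2=0$. Since $\operatorname{diag}(M^2)=M\mathbf 1$, we get $M\mathbf 1=0$. Goodness forces $1+\rho+\deg g\ge D'$, which proves the claim.

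**Step 3: closed walks as quadratic forms.** Consider the $2D-1$ integer vectors
$$\operatorname{diag}(A^{2k})\quad(0\le k<D),\qquad\tfrac12\operatorname{diag}(A^{2k+1})\quad(1\le k<D),$$
with powers taken over $\mathbb Z$. Let $q(x)=\sum_{a<b}A_{ab}x_ax_b$. Modulo 2, the $i$th entries of these vectors are $\mathbf 1\cdot A^ke_i$ and $q(A^ke_i)$, respectively.

If the vectors are dependent over $\mathbb R$, they are dependent modulo 2. In that case there are polynomials $f$ and $g=\sum_kg_kx^k$ over $\mathbb F_2$, of degree less than $D$, not both zero and with $g_0=0$, such that
$$Q_{f,g}(x)=\mathbf 1\cdot f(A)x+\sum_kg_k\,q(A^kx)$$
vanishes at $e_1,\dots,e_n$.

Suppose $A$ is good. Then $g\ne0$, since otherwise $f(A)\mathbf 1=0$. For any $g\neq0$ with $g_0=0$, the forms $q$, $Q_{f,g}$ and $q+Q_{f,g}$ have polar matrices
$$A,\qquad Ag(A)^2,\qquad A(I+g(A))^2.$$
By Step 2, each has rank at least $2R\ge R+4$.

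**Step 4: randomizing the basis.** Draw $q$ uniformly from *all* quadratic forms, and let $A$ be its polar matrix. The event $q(e_1)=\dots=q(e_n)=0$ has probability $2^{-n}$. Conditioning on it gives the pair $(q,A)$ of Step 3.

Replacing $q$ by $q\circ O$ preserves its unconditioned law. It replaces $A$ by $O^\top AO$ and $Q_{f,g}$ by $Q_{f,g}\circ O$. Fix $(f,g)$ as above with $g\ne0$. By Lemma A.3, in the conditioned model,
$$\mathbb P\big(A\text{ is good and }Q_{f,g}(e_i)=0\text{ for all }i\big)\le2^n\cdot C4^{R-n}.$$
There are at most $4^D\le2^n4^{-3R}$ pairs $(f,g)$. Together with Step 1, the vectors are independent with probability $1-O(4^{-R})=1-O(n^{-4})$. Finally, $2D-1\ge n-6R-2\ge n-12\log_2n-14$. ∎

## Appendix C: Proof of Proposition 4.3

For graphs $A,B$, call $K\subset[n]$ *free* if the vectors $Ae_i,Be_i,e_i$ for $i\in K$, together with $\mathbf 1$, are linearly independent. Define
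$$\rho(B)=\min_{\alpha,\gamma\in\mathbb F_2}\operatorname{rank}(B+\alpha A+\gamma I).$$
We first relate $\rho(B)$ to free sets and count the candidates $B$. We then treat small and large $\rho(B)$ separately.

### C.1 Three Lemmas

**Lemma C.1.** There are absolute constants $c_1,C_1$ such that the following holds with probability $1-e^{-cn}$. If $B$ commutes with $A$ modulo 2 and has a maximal free set of size $k\le c_1n$, then $\rho(B)\le C_1(k+1)$.

*Proof.* Take disjoint $S,T$ with $|S|\le n/6$ and $|T|\ge n/3$. The block $A[S,T]$ has 12 independent left null vectors with probability at most $2^{12(|S|-|T|)}\le4^{-n}$. There are at most $3^n$ such pairs. Passing to subsets of $S$, we may therefore assume:

(∗) If $S,T$ are disjoint, $|T|\ge n/3$ and $\operatorname{rank}A[S,T]\le n/7$, then $|S|\le\operatorname{rank}A[S,T]+11$.

Let $Z$ be the span of the $z=3k+1$ vectors associated with the maximal free set. For every $i$ there is a nonzero triple with
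$$\alpha_iAe_i+\beta_iBe_i+\gamma_ie_i\in Z.$$
Partition $[n]$ into sets $S_{\alpha\beta}$ according to $(\alpha_i,\beta_i)$. Clearly $|S_{00}|\le z$. For $S\subset S_{10}$ the block $A[S,S^c]$ has rank at most $z$, so (∗) gives $|S_{10}|\le z+11$.

By symmetry, both $B$ and $A+B$ have rank at most $z$ on the block $[S_{01},S_{11}]$. Hence $A$ has rank at most $2z$ there. The larger of these two sets has at least $n/3$ elements, so the smaller has at most $2z+11$.

Let $\Gamma=\operatorname{diag}(\gamma_i)$. For one value of $\alpha$, all but $O(z)$ columns of $B+\alpha A+\Gamma$ lie in $Z$, so this matrix has rank $O(z)$. Its commutator with $A$ is $[A,\Gamma]$, which thus has rank $O(z)$. If $S=\{i:\gamma_i=1\}$, then $[A,\Gamma]$ contains the block $A[S,S^c]$. By (∗), either $S$ or $S^c$ has size $O(z)$. So $\Gamma$ differs from $0$ or $I$ by a matrix of rank $O(z)$. ∎

**Lemma C.2.** (a) For $\rho\ge1$, the expected number of symmetric matrices of rank at most $\rho$ that commute with $A$ modulo 2 is at most $2^{4\rho^2}$. The same bound holds for $A$-invariant subspaces of dimension at most $\rho$.

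(b) For fixed $\delta>0$, with probability $1-e^{-\Omega(n)}$, at most $2^{\lfloor\delta n\rfloor^2}$ matrices commute with $A$ modulo 2.

*Proof.* (a) A symmetric matrix of rank $j$ can be written $UMU^\top$, where the $j$ columns of $U$ are a basis of its image. If it commutes with $A$, then $AU=UT$ for some $j\times j$ matrix $T$. By (A1), this has probability at most $2^{-jn+j^2}$ for fixed $U,T$. There are at most $2^{jn+2j^2}$ triples $(U,M,T)$, and $\sum_{j\le\rho}2^{3j^2}\le2^{4\rho^2}$. Invariant subspaces are counted by the pairs $(U,T)$.

(b) Let $s$ be the number of nontrivial invariant factors of $A$. A commuting matrix is determined by its values on $s$ cyclic generators, so there are at most $2^{sn}$ such matrices.

Some irreducible polynomial $\pi$, of degree $d\le n/s$, divides all $s$ factors. Then $\ker\pi(A)$ is an $s$-dimensional space over $\mathbb F_{2^d}$. Its lines give at least $2^{s-1}$ invariant subspaces of dimension $d$. If $s>\lfloor\delta n\rfloor^2/n$, then $d\le2/\delta^2$. By (a) and Markov's inequality, this has probability $e^{-\Omega(n)}$. ∎

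**Lemma C.3.** For every odd prime $P$ there is $\delta>0$ with the following property. Let $\nu$ be large and $t\le\delta\nu$, and let $U,V$ be independent uniform $t\times\nu$ zero-one matrices. Then every value of the integer matrix $UV^\top$ has probability at most $2P^{-t^2}$.

*Proof.* Let $\omega=e^{2\pi i/P}$ and $\theta=\cos(\pi/P)$. Fourier inversion modulo $P$ bounds the probability by
$$P^{-t^2}\sum_{\Xi\in\mathbb F_P^{t\times t}}\big|\mathbb E\,\omega^{u^\top\Xi v}\big|^\nu,$$
where $u,v$ are independent and uniform in $\{0,1\}^t$.

Suppose $\Xi$ has rank $s$ over $\mathbb F_P$, with independent columns $\xi_1,\dots,\xi_s$. Averaging over $v$ bounds the modulus by
$$\mathbb E\prod_{j\le s}\big(\theta+(1-\theta)\mathbb 1\{u\cdot\xi_j\equiv0\}\big).$$
Any $l$ of these congruences hold together with probability at most $2^{-l}$, since they determine $l$ coordinates of $u$ from the rest. Expanding the product gives the bound $((1+\theta)/2)^s$.

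There are at most $P^{2ts}$ matrices of rank $s$. For small $\delta$ we have $P^{2t}((1+\theta)/2)^\nu\le1/2$, so the sum is at most 2. ∎

### C.2 Small $\rho(B)$

We show that with probability $1-e^{-cn}$, no graph $B\notin\{0,A\}$ with $\rho(B)\le\frac1{10}\log_2n$ commutes with $A$ over $\mathbb Z$.

Fix $\alpha,\gamma$ and a nonempty graph $L$ with $\operatorname{rank}(L+\gamma I)\le\frac1{10}\log_2n$. Put $B=L+\alpha A$ modulo 2. As integers, $B_{il}=L_{il}+\alpha(1-2L_{il})A_{il}$.

Let $j$ be a vertex of maximum degree $w$ in $L$, and let $S$ consist of $\min(w,\lceil\sqrt n\rceil)$ of its neighbors in $L$. Condition on all edges of $A$ except those between $S$ and $[n]\setminus(S\cup\{j\})$. For each $i\notin S\cup\{j\}$, commutation requires the integer equation
$$\sum_l(A_{il}B_{jl}-B_{il}A_{jl})=0.$$
This equation is affine in $(A_{il})_{l\in S}$ and involves no other unrevealed edge. Since $L_{jl}=1$ for $l\in S$, the coefficient of $A_{il}$ is
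$$B_{jl}-\alpha(1-2L_{il})A_{jl}=1-2\alpha(1-L_{il})A_{jl}=\pm1.$$
We therefore have at least $0.9n$ independent events, each of probability at most $\min(1/2,|S|^{-1/2})$.

To count the graphs $L$, write $L+\gamma I=UMU^\top$, with $U$ formed from its columns. There are $2^{o(n)}$ choices with $w<\sqrt n$, and each has probability at most $2^{-0.9n}$. There are at most $n^{0.11n}$ choices with $w\ge\sqrt n$, and each has probability at most $n^{-0.225n}$. A union bound proves the claim.

### C.3 Large $\rho(B)$

Let $k_0=\lfloor\log_2n/(10C_1)\rfloor$ and $k_1=\lfloor\delta n\rfloor$, where $\delta\le\min(c_1,1/2)$ is chosen below. We define sets $\mathcal B_k(A)$ of graphs that commute with $A$ modulo 2.

- For $k_0\le k<k_1$, the set consists of those with $\rho(B)\le C_1(k+1)$.
- For $k=k_1$, it consists of all of them if there are at most $2^{k_1^2}$, and is empty otherwise.

By Lemma C.2(a), $\mathbb E|\mathcal B_k(A)|\le2^{Ck^2}$, with $C$ independent of $\delta$. Also, $\mathcal B_k(O^\top AO)=O^\top\mathcal B_k(A)O$.

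Let $T_k$ count the pairs $(B,K)$ such that $B\in\mathcal B_k(A)$, the set $K$ is free of size $k$, and $AB=BA$ over $\mathbb Z$. Fix $K$, and let $O$ be the identity on $K$ and a uniform orthogonal matrix $O'$ on $K^c$. Conjugation by $O$ preserves the law of $A$ and the freeness of $K$. It thus suffices to bound, for a fixed pair $(A,B)$ with $K$ free, the probability that the conjugated graphs commute over $\mathbb Z$.

Stack $A[K,K^c]$ and $B[K,K^c]$ into a matrix $Y$ with $2k$ rows. Conjugation replaces $Y$ by $YO'$ and fixes the $K\times K$ blocks. By freeness and Lemma A.2, the law of $YO'$ is at most $2^{2k(2k+1)+2}$ times the uniform law.

Take disjoint $K_1,K_2\subset K$ of size $t=\lfloor k/2\rfloor$. The $(K_1,K_2)$ block of the commutation relation is the integer equation
$$A[K_1,K^c]\,B[K_2,K^c]^\top=B[K_1,K^c]\,A[K_2,K^c]^\top+M,$$
where $M$ depends only on the fixed blocks. Under the uniform law the two sides are independent. Lemma C.3 bounds the probability of the equation by $2P^{-t^2}$. Since $k\ge k_0$ gives $n^k\le2^{Ck^2}$, we obtain
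$$\mathbb E\,T_k\le n^k\cdot2^{Ck^2}\cdot2^{2k(2k+1)+2}\cdot2P^{-t^2}\le2^{C_2k^2}P^{-k^2/9}$$
for an absolute constant $C_2$. Choose a prime $P\ge2^{9(C_2+1)}$, and then choose $\delta$ small enough for Lemma C.3. Then $\sum_{k=k_0}^{k_1}\mathbb E\,T_k\le n^{-c\log n}$.

### C.4 Combining the Bounds

Work on the events of Lemma C.1, Lemma C.2(b) and Section C.2, and assume that every $T_k$ is zero. Suppose a graph $B\notin\{0,A\}$ commutes with $A$ over $\mathbb Z$.

Since $T_{k_1}=0$, a maximal free set has size $k<k_1$. Lemma C.1 gives $\rho(B)\le C_1(k+1)$. If $k\ge k_0$, this contradicts $T_k=0$. If $k<k_0$, it contradicts Section C.2. ∎

## Appendix D: Proofs of Proposition 4.1 and Theorem 4.4

From here on, arithmetic is over $\mathbb R$ or $\mathbb C$.

*Proof of Proposition 4.1.* Write $A=\sum_j\lambda_j\Pi_j$, where the $\lambda_j$ are distinct and the $\Pi_j$ are the eigenprojections. Then $\Sigma^k=\sum_jh(\lambda_j)^{2k}\Pi_j$. Under $(H_1)$, the Vandermonde matrices with nodes $(\lambda_j)$ and $(h(\lambda_j)^2)$ both have full rank. Both spans therefore equal $\operatorname{span}\{\Pi_j\}$. ∎

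*Proof of Theorem 4.4.* Work on the events of Propositions 4.2 and 4.3. Matrices with a common eigenbasis commute, which proves part 1.

For either input, $\mathcal V$ has dimension at most $n$, contains every power of $A$, and consists of symmetric matrices that commute with $A$. Proposition 4.2 gives $d\le12\log_2n+14$. The algorithm examines every zero-one matrix in $\mathcal K$, and by Proposition 4.3 the only nonzero one is $A$. It solves $O(n^{12})$ linear systems, which have polynomial bit size when $\Sigma$ is rational. This proves part 2.

For part 3, we use that for $m\ge n$, with probability at least $1-2e^{-n}$,
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{n/m}\tag{3}$$
(Vershynin, 2018, Section 4.7). For a graph $B\notin\{0,A\}$, the commutator $[B,A]$ is a nonzero integer matrix. Working in an eigenbasis of $A$, assumption $(H_2)$ gives
$$\|[B,\Sigma]\|_F\ge\kappa\|\Sigma\|\,\|[B,A]\|_F\ge\kappa\|\Sigma\|,$$
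whereas $[A,\Sigma]=0$. Replacing $\Sigma$ by $\hat\Sigma$ changes each objective value by at most $2n\|\hat\Sigma-\Sigma\|$. By (3), this is less than $\kappa\|\Sigma\|/2$. ∎

## Appendix E: Proof of Proposition 5.2

### E.1 Properties of Sparse Random Graphs

Let $d_i$ be the degrees and $H=A-pJ$. Let $\mathcal E$ be the set of vertices whose ball of radius 20 contains a cycle. With probability $1-o(1)$:

- **(F1)** $\max_i|d_i-\Delta|\le C\sqrt{\Delta\log n}$ and $\min_t\sum_i|d_i-t|\ge cn\sqrt\Delta$;
- **(F2)** $\|H\|\le C\sqrt\Delta$;
- **(F3)** $|\mathcal E|\le\Delta^{70}$.

The first part of (F1) is Chernoff's bound. For the second, the central limit theorem and Chebyshev's inequality put a constant fraction of the degrees above $\Delta+\sqrt\Delta$ and a constant fraction below $\Delta-\sqrt\Delta$. Property (F2) is Theorem 5.2 of Lei and Rinaldo (2015). For (F3), the expected number of cycles of length at most 41 is $O(\Delta^{41})$, and each has $O(\Delta^{20})$ vertices within distance 20.

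By (F1) and (F2), at least $\Delta|S|/3$ edges leave any set $S$ with $|S|\le n/2$. Applying this to level sets gives, for every $\psi\in\mathbb R^n$,
$$\min_t\sum_i|\psi_i-t|\le\frac C\Delta\sum_{i\sim j}|\psi_i-\psi_j|.\tag{4}$$
For fixed $\ell$ we have $A^\ell-H^\ell=\sum_{a<\ell}H^a(pJ)A^{\ell-1-a}$. Both $H$ and $A$ have absolute row sums at most $3\Delta$, so
$$\max_{i,j}|(A^\ell-H^\ell)_{ij}|\le C_\ell\,\Delta^\ell/n.\tag{5}$$

Fix $r\in\{9,10\}$ and permutations $\pi,\tau$ of $[n]$. A *linked pair* consists of edge-disjoint paths $\gamma,\gamma'$ of length $r$ with $\gamma'_0=\pi(\gamma_0)$ and $\gamma'_r=\tau(\gamma_r)$.

**Lemma E.1.** With probability $1-o(1)$, for all $\pi,\tau$, the graph $G$ has at most $Cn\Delta^{2r/3}$ linked pairs with $\gamma_0'\notin\mathcal E$.

*Proof.* Fix $\pi,\tau$, an integer $s\ge n$, and a graph $F$ with at most $s$ edges and maximum degree at most $2\Delta$. Consider the linked pairs in $G\cup F$ that have an edge outside $F$.

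Their expected number is at most $C\Delta^{2r}$. To see this, view the pair as a cycle closed up by $\pi$ and $\tau$, and fix which of its positions lie outside $F$. Start at an end of one such edge, in $n$ ways, and go around the cycle. Each of the next $2r-1$ edges contributes a factor of at most $2\Delta$. The last edge is determined and contributes $p$.

We now use the disjointness argument of Erdős and Tetali (1990). The probability that $t=10s$ such pairs exist with pairwise disjoint edge sets outside $F$ is at most $(C\Delta^{2r})^t/t!\le n^{-5s}$. There are at most $n^{4s}$ triples $(\pi,\tau,F)$. With probability $1-o(1)$, no such family exists for any triple and any $s\ge n$.

Start from the empty graph $F_0$. Form $F_{j+1}$ by adding to $F_j$ the edges of a maximal family of this kind. Every linked pair of $G$ that is not contained in $F_j$ has an edge in $F_{j+1}\setminus F_j$. Hence $F=F_{2r}$ contains all linked pairs of $G$, and it has at most $Cn$ edges.

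Let $S$ be the set of vertices whose degree in $F$ exceeds $\Delta^{2/3}$, so that $|S|\le Cn\Delta^{-2/3}$. Separating the edges that meet $S$, the adjacency matrix of $F$ has norm at most
$$\Delta^{2/3}+2\big(\|H\|+p\sqrt{n|S|}\big)\le C\Delta^{2/3}.$$
There are thus at most $Cn\Delta^{2r/3}$ choices of $\gamma$. Each determines the endpoints of $\gamma'$, and these determine $\gamma'$ because $\gamma_0'\notin\mathcal E$. ∎

We work on all these events, and let $X$ be as in the proposition.

### E.2 Step 1: Entries at Distance One and Two

Let $(v_t)$ be the stationary random walk on $G$. Each walk of fixed length $l$ has probability of order $1/(n\Delta^l)$. For $k\in\{1,2\}$, put $\varphi_t=X(v_t,v_{t+k})$. We claim that
$$\varepsilon_k:=\mathbb E|\varphi_1-\varphi_0|\le C\Delta^{-k-1}.$$
Expanding the commutator gives
$$\varphi_1-\varphi_0=[A,X](v_0,v_{k+1})+\sum_{y\sim v_{k+1},\,y\ne v_k}X(v_0,y)-\sum_{y\sim v_0,\,y\ne v_1}X(y,v_{k+1}).$$
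Sum absolute values over non-backtracking walks with $v_0\notin\mathcal E$. Short paths near $v_0$ are determined by their endpoints. Hence each entry of $X$ appears at most twice, and each entry of the commutator at most once. The total is at most $2n+C\sqrt{n\Delta^3}\le Cn$, so these walks contribute $O(\Delta^{-k-1})$.

Walks that start in $\mathcal E$ contribute $O(|\mathcal E|/n)=O(\Delta^{-3})$. If $k=1$, a backtracking walk has $\varphi_1=\varphi_0$. If $k=2$ and $v_0=v_2$, then $\varphi_0=0$. These walks contribute at most $(2/\Delta)\mathbb E|\varphi_1|\le C\Delta^{-3}$, because $\sum_{ij}|X_{ij}|\le n$ and 2-paths from outside $\mathcal E$ are unique. The case $v_1=v_3$ is symmetric. This proves the claim.

Let $\psi(u)=\mathbb E[\varphi_k\mid v_k=u]$. The Markov property and Jensen's inequality give
$$\mathbb E|\varphi_0-\psi(v_k)|\le\mathbb E|\varphi_0-\varphi_k|\le k\varepsilon_k.$$
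By stationarity, $\mathbb E|\psi(v_k)-\psi(v_{k+1})|\le(2k+1)\varepsilon_k$. By (4), there is a number $\alpha_k$ with $\mathbb E|\varphi_0-\alpha_k|\le C\varepsilon_k$. It follows that
$$\sum_{\text{walks }v_0\dots v_k}|X(v_0,v_k)-\alpha_k|\le Cn/\Delta.\tag{6}$$
In particular, $|\alpha_1|\le C/\Delta$.

For an edge $ij$ we have
$$[A,X]_{ij}=\alpha_2(d_i-d_j)+\sum_{y\sim i}(X_{yj}-\alpha_2)-\sum_{y\sim j}(X_{iy}-\alpha_2).$$
By (6) and Cauchy–Schwarz, $|\alpha_2|\sum_{i\sim j}|d_i-d_j|\le Cn/\Delta$. By (4) and (F1), the sum is at least $cn\Delta^{3/2}$. Therefore $|\alpha_2|\le C\Delta^{-5/2}$.

Let $Y$ be $X-\alpha_1A$ with the rows and columns in $\mathcal E$ set to zero. It has absolute row sums at most $C$, and
$$\|X-\alpha_1A-Y\|_F\le C\Delta^{35},\qquad\|[A,Y]\|_F\le C\Delta^{36}.$$
Let $\mu_k$ be the sum of $|Y_{ij}|$ over pairs at distance $k$. We have shown that $\mu_0=0$, $\mu_1\le Cn/\Delta$ and $\mu_2\le Cn/\sqrt\Delta$. Since $\mu_k\le Cn$ always,
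$$\mu_k\Delta^{-k/2}\le Cn\Delta^{-3/2}\qquad\text{for all }k.\tag{7}$$

### E.3 Step 2: A Lower Bound Using Long Paths

Let $N_r$ count non-backtracking walks of length $r$, and let $\mathsf D=\operatorname{diag}(d_i)$. Then $N_1=A$, $N_2=A^2-\mathsf D$, and $N_{r+1}=AN_r-(\mathsf D-I)N_{r-1}$ for $r\ge2$.

Define polynomials by $V_0=1$, $V_1=x$ and $V_{r+1}=xV_r-V_{r-1}$. They satisfy $V_{10}^2+V_9^2-xV_{10}V_9=1$, and $|V_9|\ge1$ outside $[-2,2]$. Hence $V_9^2+V_{10}^2\ge1/2$ on $\mathbb R$.

Put $M_r=V_r(A/\sqrt\Delta)$. By the two recursions, $\Delta^{-r/2}N_r-M_r$ is a sum of boundedly many products. Their factors are $A/\sqrt\Delta$ and diagonal matrices of norm $o(1)$, with at least one diagonal factor in each product. Substitute $A=H+pJ$. The products without $pJ$ have operator norm $o(1)$, and the others have Frobenius norm $O(\Delta^5)$.

Also, $\|Y\|\le C$ and $\|[M_r,Y]\|_F\le C\Delta^{40}$ for $r\le10$. So both $\Delta^{-r/2}N_rY$ and $\Delta^{-r/2}YN_r$ are within Frobenius distance
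$$e=o(1)\|Y\|_F+C\Delta^{40}$$
of $M_rY$. Their inner product is at least $\frac12\|M_rY\|_F^2-3e^2$. Summing over $r$ gives
$$\sum_{r=9,10}\Delta^{-r}\operatorname{Tr}(YN_rYN_r)\ge\big(\tfrac14-o(1)\big)\|Y\|_F^2-C\Delta^{80}.\tag{8}$$

### E.4 Step 3: An Upper Bound

The trace is at most the sum of $|Y(\gamma_0,\gamma_0')|\,|Y(\gamma_r,\gamma_r')|$ over pairs of paths of length $r$ with all endpoints outside $\mathcal E$. We split this sum into three cases.

*Edge-disjoint paths.* The matrix $(|Y_{ij}|/C)$ has row and column sums at most 1. It is therefore dominated entrywise by a doubly stochastic matrix, which is an average of permutation matrices by Birkhoff's theorem. By Lemma E.1, these pairs contribute at most $Cn\Delta^{2r/3}\le Cn\Delta^{r-3}$.

In the other two cases, the union of the paths is a tree. They meet in a segment of length $\ell\ge1$. Let $a,a'$ be the lengths of $\gamma,\gamma'$ before the segment, and $b,b'$ their lengths after it. Put $k=a+a'$ and $k'=b+b'$, so that $k+k'=2(r-\ell)$. There are boundedly many choices of these lengths, and we fix one.

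*Same direction.* Let $f(u)$ be the sum of $|Y_{ij}|$ over pairs at distance $k$ whose geodesic has $u$ in position $a$. Then $\|f\|_1=\mu_k$, and Cauchy–Schwarz gives $\|f\|_2\le(2\Delta)^{k/2}\|Y\|_F$. Define $f'$ in the same way from $k'$ and $b$. By (5), (F2) and (7), the contribution is at most
$$f^\top A^\ell f'\le C\Delta^\ell\mu_k\mu_{k'}/n+C\Delta^{r-\ell/2}\|Y\|_F^2\le C\Delta^r\big(n\Delta^{-3}+\Delta^{-1/2}\|Y\|_F^2\big).$$

*Opposite directions.* The segment lies on the geodesic from $\gamma_0$ to $\gamma_0'$, and on the geodesic from $\gamma_r$ to $\gamma_r'$. Either pair of endpoints therefore determines it. A given segment extends to at most $(2\Delta)^k$ pairs of the first kind and $(2\Delta)^{k'}$ of the second. By Cauchy–Schwarz, the contribution is at most $(2\Delta)^{r-\ell}\|Y\|_F^2$.

### E.5 Step 4: Combining the Bounds

By Step 3, the left side of (8) is at most $Cn\Delta^{-3}+o(1)\|Y\|_F^2$. Assumption $(H_3)$ gives $\Delta^{80}\le n\Delta^{-3}$. Hence $\|Y\|_F^2\le Cn\Delta^{-3}$, and the same bound holds for $X-\alpha_1A$. ∎

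## Appendix F: Proof of Theorem 5.1

### F.1 Approximate Eigenvectors Are Delocalized

By (F1) and (F2), the largest eigenvalue $\lambda_1$ is at least $\Delta/2$, and all the others are $O(\sqrt\Delta)$ in absolute value.

**Lemma F.1.** With probability $1-o(1)$ the following holds. Let $\lambda$ be an eigenvalue of $A$, and let $u$ be a unit vector with $\|(A-\lambda)u\|\le n^{-3/2}$. Then $\|u\|_\infty\le C\Delta^{3/8}/\sqrt n$ if $\lambda\ne\lambda_1$, and $\|u\|_\infty\le C/\Delta$ if $\lambda=\lambda_1$.

*Proof.* Suppose first that $\lambda=\lambda_1$. By (5) and (F2), $\|A^2e_i\|\le C\Delta$. Hence $|u_i|\le\lambda_1^{-2}\|A^2e_i\|+O(n^{-3/2})\le C/\Delta$.

For the other eigenvalues we use the local semicircle law, in its version for graphs with loops. Let $T$ contain each vertex independently with probability $p$, and let $\Pi_T$ be its diagonal indicator matrix. Put $\sigma=\sqrt{\Delta(1-p)}$ and
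$$\mathcal G=(A/\sigma-z)^{-1},\qquad\mathcal G'=\big((A+\Pi_T)/\sigma-z\big)^{-1},\qquad z=E+i\eta.$$
Under $(H_3)$, Theorem 2.9 of Erdős et al. (2013) gives, with probability $1-o(1)$, uniformly for $E$ in a fixed bounded interval and $1/n\le\eta\le1$,
$$\max_{i,j}|\mathcal G'_{ij}-\delta_{ij}m_{sc}(z)|\le(\log n)^{C\log\log n}\big(\Delta^{-1/2}+(n\eta)^{-1/2}\big).$$
Here $m_{sc}$ is the Stieltjes transform of the semicircle law, and $|m_{sc}|\le1$. Take $\eta=\Delta^{3/4}/n$, and let $E$ range over a grid of spacing $\eta$. Then $|\mathcal G'_{ii}|\le2$, and $|\mathcal G'_{ij}|\le\Delta^{-1/3}$ for $i\ne j$.

We now remove the loops. Let $\Lambda=\max_{ij}|\mathcal G_{ij}|$, and recall that $\sum_t|\mathcal G_{it}|^2=\operatorname{Im}\mathcal G_{ii}/\eta$. The set $T$ is independent of $\mathcal G$. By Bernstein's inequality, with probability $1-o(1)$, for all $i$ and all grid points,
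$$\sum_{t\in T}|\mathcal G_{it}|\le2p\sqrt{n\Lambda/\eta}+C\Lambda\log n=2\Delta^{5/8}\sqrt\Lambda+C\Lambda\log n.$$
The identity $\mathcal G=\mathcal G'+\sigma^{-1}\mathcal G\Pi_T\mathcal G'$ then gives $\Lambda\le2+o(\Lambda)+o(\sqrt\Lambda)$. Hence $\Lambda\le3$.

Choose a grid point $E$ within $\eta$ of $\lambda/\sigma$. Then
$$|u_i|=|e_i^\top\mathcal G\,(A/\sigma-z)u|\le\sqrt{3/\eta}\cdot3\eta\le C\Delta^{3/8}/\sqrt n.\qquad∎$$

### F.2 Analysis of the Linear Program

Work on the events of Appendix E, Lemma F.1 and (3), and let $\varepsilon=\|\hat\Sigma-\Sigma\|$. Each eigenvalue of $\hat\Sigma$ is within $\varepsilon$ of an eigenvalue of $\Sigma$. So for each $k$ there is an eigenvalue $\hat\lambda_k$ of $A$ with $\|(\Sigma-h(\hat\lambda_k)^2)\hat u_k\|\le2\varepsilon$. By $(H_2)$ and the choice of $m$,
$$\|(A-\hat\lambda_k)\hat u_k\|\le2\varepsilon/(\kappa\|\Sigma\|)\le n^{-3/2}.$$
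The matrix $\hat A=\sum_k\hat\lambda_k\hat u_k\hat u_k^\top$ therefore satisfies $\|A-\hat A\|_F\le1/n$.

If $b$ is a neighbor of vertex 1, then $\hat A/\hat A_{1b}$ is feasible and has value at most $3\Delta$. Hence the selected solution $S$ has absolute row sums at most $3\Delta$.

Let $X$ be the off-diagonal part of $S/(3\Delta)$. Since $S$ commutes with $\hat A$ and $|S_{ii}|\le2/n$, we have $\|[A,X]\|_F\le1$. Proposition 5.2 gives a number $\beta=O(1)$ such that
$$S-\beta\hat A=\sum_k\theta_k\hat u_k\hat u_k^\top,\qquad\|\theta\|_2\le C\sqrt{n/\Delta},\qquad\|\theta\|_\infty\le C\Delta.$$
Because $\lambda_1$ is simple and isolated, at most one index has $\hat\lambda_k=\lambda_1$. By Lemma F.1, its term has entries $O(1/\Delta)$. By Lemma F.1 and Cauchy–Schwarz, each entry of the remaining sum is at most
$$C\Delta^{3/8}n^{-1/2}\|\theta\|_2\le C\Delta^{-1/8}.$$
Thus $S_{ij}=\beta A_{ij}+o(1)$ uniformly in $i,j$. Since $S$ has an entry equal to 1, we must have $\beta=1+o(1)$. Thresholding at $1/2$ returns $A$. ∎
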